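\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{defin}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\haus}{\mathcal{H}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Sz}{\mathbb{S}}
\newcommand{\MH}{\mathbb{M}_{H,\sigma}}
\newcommand{\Rect}{\mathbf{R}_k(\mathbb{R}^n)}
\newcommand{\Pol}{\mathbf{P}_k(\mathbb{R}^n)}
\newcommand{\Gr}{\mathrm{G}(k,n)}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cur}[1]{\llbracket #1\rrbracket}
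\newcommand{\res}{\mathbin{\llcorner}}
\newcommand{\bt}{\mathbf{t}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{Relaxation of anisotropic $H$-masses\\ with non-decreasing branching function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $H$ be a non-decreasing branching function, possibly discontinuous, and let $\sigma$ be any continuous positive function on the $k$-planes of $\R^n$. We compute the relaxation of the anisotropic $H$-mass on real rectifiable $k$-currents with respect to the flat norm: its density is the least cost, per unit area, of spanning the boundary of a flat disc. Hence the anisotropic $H$-mass is lower semicontinuous if and only if flat discs are minimizers. This applies to the size functional of every integrand that is semielliptic in the sense of Almgren. For $H(\theta)=|\theta|^\alpha$ with $0\le\alpha<1$ and for $2\le k\le n-2$, convexity of $\sigma$ is neither necessary nor sufficient. The main tool is a uniform correction theorem: the very small multiplicities of a real polyhedral cycle can be deleted, and the others slightly adjusted, so that the result is closed up by a current whose size and mass are an arbitrarily small fraction of the original size.
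\end{abstract}

\section{Introduction}

This paper determines when an anisotropic branched transport energy with non-decreasing cost is lower semicontinuous, and computes its relaxation when it is not. In branched transport a flow of intensity $\theta$ pays $H(\theta)$ per unit length, where $H$ is subadditive, so that common routes are favoured \cite{xia,bcm}. On currents of higher dimension the same costs give Plateau problems that lie between the minimization of mass and that of size \cite{dh}. In the isotropic case these functionals are lower semicontinuous, see \cite{white,cdms}.

Bellettini and Marchese \cite{bm} multiply the cost by a factor $\sigma$ depending on the tangent plane. They prove that the resulting functional equals its relaxation when $\sigma$ has an integral geometric representation, that is, when it is a positive average of Jacobians of orthogonal projections. From this they deduce the existence of optimal transport paths. The assumption is restrictive: for $k=1$ it means that $\sigma$ is a hypermetric norm. Here we make no structural assumption on $\sigma$.

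We first recall the setting of \cite{bm}. Let $1\le k\le n-1$. We write $R=\cur{E,\tau,\theta}\in\Rect$ for a rectifiable $k$-current of finite mass, carried by $E$, with orientation $\tau$ and real multiplicity $\theta$. The polyhedral currents form the subspace $\Pol$, and $\F$ is the flat norm. The plane spanned by a simple $k$-vector $v$ is $L_v\in\Gr$.

\begin{defin}
A \emph{branching function} is an even, subadditive, lower semicontinuous function $H:\R\to[0,+\infty)$ with $H(0)=0$. We call it \emph{non-decreasing} if it is so on $[0,+\infty)$. We always exclude the trivial case $H\equiv0$.
\end{defin}

Examples are $|\theta|^\alpha$ for $0\le\alpha\le1$ (with $0^0=0$, so that $\alpha=0$ gives the size), $|\theta|^0+|\theta|$, $\min\{1,|\theta|\}$ and $\lceil|\theta|\rceil$.

\begin{defin}
A \emph{$k$-anisotropy} is a continuous function $\sigma:\Gr\to(0,+\infty)$. For a simple $k$-vector $v$ we put $\|v\|_\sigma:=|v|\,\sigma(L_v)$. We call $\sigma$ \emph{convex} if $\|\cdot\|_\sigma$ extends to a norm on $\Lambda_k(\R^n)$. The \emph{anisotropic $H$-mass} of $R=\cur{E,\tau,\theta}$ and its \emph{relaxation} are
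\begin{align*}
\MH(R)&:=\int_E H(\theta)\,\sigma(L_\tau)\,d\haus^k,\\
\Phi_{H,\sigma}(R)&:=\inf\Big\{\liminf_{j\to\infty}\MH(P_j):\ P_j\in\Pol,\ \F(P_j-R)\to0\Big\}.
\end{align*}
\end{defin}

\begin{defin}
A \emph{competitor} for $R\in\Rect$ is a compactly supported $S\in\Rect$ with $\partial S=\partial R$. Let $D_L$ be the unit disc of $L\in\Gr$, with either orientation, and let $\omega_k$ be its area. We set
\[
\psi_{H,\sigma}(\theta,L):=\frac1{\omega_k}\inf\big\{\MH(S):\ S\text{ is a competitor for }\theta\cur{D_L}\big\}.
\]
We call $\sigma$ \emph{$H$-semielliptic} if flat discs are minimizers, that is, if $\psi_{H,\sigma}(\theta,L)=H(\theta)\sigma(L)$ for all $\theta$ and $L$.
\end{defin}

The first main result is the following.

\begin{theorem}\label{th:main}
Let $H$ be a non-decreasing branching function and let $\sigma$ be any $k$-anisotropy. Then $\psi_{H,\sigma}$ is lower semicontinuous, and for every $R=\cur{E,\tau,\theta}\in\Rect$
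\begin{equation}\label{eq:main}
\Phi_{H,\sigma}(R)=\int_E\psi_{H,\sigma}(\theta,L_\tau)\,d\haus^k .
\end{equation}
In particular, $\MH$ is flat lower semicontinuous on $\Rect$ if and only if $\sigma$ is $H$-semielliptic.
\end{theorem}

No bound on the masses, the multiplicities or the boundaries of the approximating currents is assumed.

To compare this criterion with classical conditions, recall that $\sigma$ is \emph{semielliptic in the sense of Almgren} \cite{alm} if $\int_K\sigma(T_xK)\,d\haus^k\ge\omega_k\sigma(L)$ for every $L$ and every compact $k$-rectifiable set $K\supset\partial D_L$ that does not retract onto $\partial D_L$.

\begin{theorem}\label{th:cons}
Let $H$ be a non-decreasing branching function.
\begin{enumerate}
\item If $k\in\{1,n-1\}$, then $\Phi_{H,\sigma}=\M_{H,\sigma^{**}}$ on $\Rect$, where $\sigma^{**}$ is the largest convex anisotropy below $\sigma$.
\item If $H(\theta)=|\theta|^0$ and $\sigma$ is semielliptic in the sense of Almgren, then $\MH$ is flat lower semicontinuous on $\Rect$.
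\item Let $2\le k\le n-2$ and $H(\theta)=|\theta|^\alpha$ with $0\le\alpha<1$. Then $\MH$ is flat lower semicontinuous for some non-convex $\sigma$, and fails to be so for some convex $\sigma$.
\end{enumerate}
\end{theorem}

An anisotropy with an integral geometric representation is convex. Point 3 therefore shows that Theorem \ref{th:main} cannot be obtained by approximating $\sigma$ from below with such anisotropies.

Criteria of this type are known when the topology is adapted to the cost. Federer \cite[5.1.5]{fed} treats integer multiplicities and the integral flat norm. De Pauw and Vasilyev \cite[Sect.~4]{dv} treat the Hausdorff mass of chains with coefficients in a normed group, with the flat norm of that group. In codimension one there is the related notion of $BV$-ellipticity \cite{ab}. The usual argument writes $P_j-R=X_j+\partial Y_j$ with $X_j$ small, and compares $R$ with $P_j-X_j$. For the real flat norm this fails, because $X_j$ has small mass but need not have small $H$-mass. For the size it may even happen that no filling of $\partial(P_j-R)$ is cheap, as the example $P_j=(1+1/j)R$ shows. One has to change the multiplicities of $P_j$. These solve approximately a linear system of unbounded complexity, and an exact solution is needed. Our second main result provides one.

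\begin{defin}
A \emph{gauge} is an even function $r:\R\to(0,1]$ with $\liminf_{y\to\infty}r(y)>0$. No continuity is required. A rectifiable $k$-current is \emph{almost polyhedral} if it has compact support and is locally polyhedral outside a closed $\haus^k$-null set. The \emph{size} of $R=\cur{E,\tau,\theta}$ is $\Sz(R):=\haus^k(\{\theta\ne0\})$.
\end{defin}

\begin{theorem}\label{th:corr}
For every $\varepsilon>0$ and every gauge $r$ there is $\delta=\delta(n,\varepsilon,r)\in(0,1)$ with the following property. Let $Z=\cur{E,\tau,\theta}\in\Pol$ satisfy $\partial Z=0$. Then there are almost polyhedral currents $Z'=\cur{E,\tau,\theta'}$ and $W$ such that $\partial Z'=\partial W$ and
\begin{enumerate}
\item $|\theta-\theta'|<r(\theta')$ almost everywhere on $E$;
\item $\theta'=0$ almost everywhere on $\{|\theta|\le\delta\}$;
\item $\displaystyle \Sz(W)+\M(W)\le\varepsilon\int_E\min\{1,|\theta|/\delta\}\,d\haus^k$.
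\end{enumerate}
\end{theorem}

The essential features are that $\varepsilon$ is arbitrary and that $\delta$ does not depend on $Z$. The gauge is evaluated at the new multiplicity, which is what allows discontinuous $H$.

The closest earlier results concern integral fillings. Young \cite{young} proved that cycles mod $\nu$ lift to integral cycles of comparable mass. The recent preprint \cite{nif} shows that integral and real filling masses are comparable, by rounding coefficients and estimating the branching of the remainder. For continuous $H$, that comparison could replace Theorem \ref{th:corr} in our argument. When $H(0^+)>0$, rounding to a fine lattice leaves an error comparable to the whole size, however fine the lattice is, and the small factor $\varepsilon$ is needed. We use neither result.

To prove Theorem \ref{th:corr} we record the fluxes of $Z$ through the faces of a dyadic grid, at all scales. New values of the flux appear only in a family of cubes whose total weight is bounded by the size of $Z$. After a small part of this family is isolated, every cube depends on a list of values of bounded length, and the lists of neighbouring cubes are compatible. It then suffices to correct boundedly many numbers, one at a time. The summation of deformations over scales follows \cite[Sect.~4]{young}. The telescoping estimate of Lemma \ref{lem:sum} is modelled on the non-monotonicity estimates of \cite{ckn}. The random grids come from \cite{ntv}, and the periodic cuts from \cite{baker}.

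\subsection{Structure of the paper}

Section \ref{sec:not} collects notation and elementary facts. In Section \ref{sec:flux} we estimate the fluxes of a polyhedral cycle, and in Section \ref{sec:corr} we prove Theorem \ref{th:corr}. Section \ref{sec:rel} contains the proof of Theorem \ref{th:main}. Theorem \ref{th:cons} is proved in Section \ref{sec:rem}.

\section{Notation and preliminaries}\label{sec:not}

We follow \cite{fed} for currents and \cite{afp} for $BV$ functions. The mass is $\M$, and
\[
\F(T):=\inf\{\M(X)+\M(Y):T=X+\partial Y\}.
\]
We put $m:=n-k$. The letter $C$ denotes constants depending only on $n$. When $H$ and $\sigma$ are fixed we write $\Phi$ and $\psi$ without subscripts, and we put $\sigma_+:=\max\sigma$.

Let $H$ be a non-decreasing branching function. Then $H(t)\le\lceil|t|/\lambda\rceil H(\lambda)$ for all $\lambda>0$. Hence $H>0$ away from $0$, and
\begin{gather}
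\MH(R)\le\sigma_+H(\lambda)\big(\Sz(R)+\M(R)/\lambda\big),\label{eq:sm}\\
H_\lambda(t):=H(\lambda)\min\{1,|t|/\lambda\}\le2H(t).\label{eq:hl}
\end{gather}
By \eqref{eq:hl}, either $H(t)/t$ is bounded on $(0,+\infty)$ or it tends to $+\infty$ as $t\to0^+$.

We use three known facts.
\begin{itemize}
\item[(F1)] If $\MH(R)<+\infty$ and $\eta>0$, there is $P\in\Pol$ with $\F(R-P)\le\eta$ and $\MH(P)\le\MH(R)+\eta$. This is \cite[Prop.~4.2]{bm}, which holds for every anisotropy.
\item[(F2)] If $P\in\Pol$ and $\F(P)<\eta$, there is $X\in\Pol$ with $\partial X=\partial P$ and $\M(X)<\eta$. Indeed, the flat norm of a polyhedral current can be computed with polyhedral decompositions, see \cite[4.1.23]{fed}.
\item[(F3)] Let $R=\cur{E,\tau,\theta}$. For $\haus^k$-a.e.\ $x\in E$, the images of $R\res B(x,\rho)$ under $z\mapsto(z-x)/\rho$ converge in flat norm to $\theta(x)\cur{D_{L_{\tau(x)}}}$, oriented by $\tau(x)$, as $\rho\to0$. Indeed, up to mass $o(\rho^k)$, the current $R\res B(x,\rho)$ is a piece of a $C^1$ manifold with constant multiplicity $\theta(x)$.
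\end{itemize}

The functional $\Phi$ is subadditive, translation invariant and flat lower semicontinuous on $\Rect$. A homothety of ratio $\rho$ multiplies it by $\rho^k$. By (F1), $\Phi\le\MH$.

\begin{lemma}\label{lem:shape}
Let $K\subset L\in\Gr$ be compact and convex, with $\haus^k(K)>0$. The infimum of $\MH$ over the competitors for $\theta\cur K$ equals $\psi(\theta,L)\haus^k(K)$. Moreover $\Phi(\theta\cur K)\le\psi(\theta,L)\haus^k(K)$.
\end{lemma}

\begin{proof}
Let $K'\subset L$ be another such set and let $S$ be a competitor for $\theta\cur{K'}$. Fill $K$, up to measure $\rho$, with finitely many disjoint homothetic copies of $K'$ of ratios $\rho_i\le\rho$. Replace each copy by the corresponding copy of $S$. This gives competitors $S_\rho$ for $\theta\cur K$ with
\[
\limsup_{\rho\to0}\MH(S_\rho)\le\MH(S)\,\haus^k(K)/\haus^k(K').
\]
Since the roles of $K$ and $K'$ can be exchanged, the first claim follows. The cycle $S-\theta\cur{K'}$ bounds a cone $Y$ of finite mass, so $\F(S_\rho-\theta\cur K)\le\M(Y)\sum_i\rho_i^{k+1}\to0$. The second claim follows from the lower semicontinuity of $\Phi$ and from $\Phi\le\MH$.
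\end{proof}

\section{Fluxes of a polyhedral cycle}\label{sec:flux}

Throughout this section we fix $\delta>0$ and a polyhedral cycle $Z=\cur{E,\tau,\theta}=\sum_i\theta_i\cur{\Sigma_i}$. Here the $\Sigma_i$ are the $k$-simplices of a finite simplicial complex and $\theta_i\ne0$. We put
\[
h(t):=\min\{1,|t|/\delta\},\qquad\mathcal A:=\int_E h(\theta)\,d\haus^k .
\]
No constant below depends on $\delta$ or $Z$.

\subsection{General facts}

An oriented convex $m$-polytope $g$ is \emph{generic} if it meets each $\Sigma_i$ only transversally, at a point in the relative interior of both. Almost every translate of a given polytope is generic. The \emph{flux} $e(g)$ is the sum of the numbers $\pm\theta_i$ over the intersection points, with the signs given by the orientations. The flux is additive in $g$ and changes sign with the orientation. If $q$ is a convex $(m+1)$-polytope with generic facets, then $\partial Z=0$ gives
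\begin{equation}\label{eq:closed}
\sum_{g\text{ facet of }q}e(g)=0,
\end{equation}
where the facets carry the boundary orientation.

A \emph{coplanar pair} $(g,g')$ consists of two convex $m$-polytopes with disjoint relative interiors in the same oriented $m$-plane. Its \emph{defect} is
\[
d(g,g'):=h(e(g))+h(e(g'))-h\big(e(g)+e(g')\big)\ge0 .
\]
If $ab\le0$ or $\max\{|a|,|b|\}\ge\delta$, then $h(a+b)\le\max\{h(a),h(b)\}$. Hence
\begin{equation}\label{eq:defect}
d(g,g')\ge\min\{h(e(g)),h(e(g'))\}\quad\text{if }e(g)e(g')\le0\text{ or }\max\{|e(g)|,|e(g')|\}\ge\delta.
\end{equation}

Fix an oriented $m$-plane $\Lambda$. For a finite union $g$ of polytopes in $\Lambda$ and $s>0$, put
\[
V_g(s):=s^{-m}\int_{\R^n}h\big(e(x+sg)\big)\,dx .
\]
This quantity is subadditive in $g$ and invariant under translations of $g$, and $V_{\lambda g}(s)=\lambda^mV_g(\lambda s)$. The set of $x$ for which $x+sg$ meets $\Sigma_i$ has measure at most $s^m\haus^m(g)\haus^k(\Sigma_i)$. Therefore $V_g(s)\le\haus^m(g)\mathcal A$. Let $\square$ be a unit cube of $\Lambda$ and put $v_j:=V_\square(2^{-j})$. Dividing $\square$ into $2^m$ equal cubes shows that $v_j\le v_{j+1}$. Consequently
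\begin{equation}\label{eq:tel}
\sum_{j\in\Z}(v_{j+p}-v_j)\le p\,\mathcal A\qquad\text{for every integer }p\ge0.
\end{equation}

\begin{lemma}\label{lem:sum}
For every coplanar pair $(g,g')$ there is a constant $c$, depending only on the pair, such that
\[
\sum_{j\in\Z}2^{jm}\int_{\R^n}d(x+2^{-j}g,\,x+2^{-j}g')\,dx\le c\,\mathcal A .
\]
\end{lemma}

\begin{proof}
In the plane of the pair take a cube $G\supset g\cup g'$ of side $2^p$, and put $g'':=G\setminus(g\cup g')$. Up to a null set, each of $g,g',g''$ is the union of the maximal dyadic subcubes of $G$ that it contains. Let $c_i$ be the total volume of those of side $2^{-i}$. Then $\sum_{i\ge-p}c_i=\haus^m(G)$. These cubes lie within $C2^{-i}$ of the boundaries of the three sets, so $c_i=O(2^{-i})$. Taking $\square$ parallel to $G$, we bound the $j$-th term of the sum by
\[
(V_g+V_{g'}-V_{g\cup g'})(2^{-j})\le(V_g+V_{g'}+V_{g''}-V_G)(2^{-j})\le\sum_{i\ge-p}c_i\,(v_{j+i}-v_{j-p}).
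\]
By \eqref{eq:tel}, the sum over $j$ is at most $\mathcal A\sum_i(i+p)c_i$.
\end{proof}

\subsection{Inheritance of fluxes}

From now on, unless otherwise stated, a \emph{cube} is a closed $n$-cube parallel to the axes, and a \emph{face} is an $m$-dimensional face of a cube. The \emph{children} of a cube are its $2^n$ halves. The next lemma says that, where the defects are small, the children carry essentially no new large fluxes.

\begin{lemma}\label{lem:inherit}
There are a constant $A=A(n)\ge1$ and a finite family $\mathcal P$ of coplanar pairs, depending only on $n$ and $k$, such that the following holds for every $s>0$ and almost every $x$. Let $Q=x+s[0,1]^n$ and
\[
\Delta(Q):=\sum_{(g,g')\in\mathcal P}d(x+sg,\,x+sg').
\]
Suppose that $\Delta(Q)<1$ and that $f$ is a face of a child of $Q$ with $|e(f)|\ge A\delta$. Then $Q$ has a face $F$ with
\[
\big||e(f)|-|e(F)|\big|\le A\delta\,\Delta(Q).
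\]
\end{lemma}

\begin{proof}
We use coordinates in which $Q=[0,1]^n$, and we write $\Delta:=\Delta(Q)$.

\emph{Step 1: the family $\mathcal P$.} Fix $k-1$ of the coordinates, with values in $\{0,\frac12,1\}$. This defines a copy of $\R^{m+1}$, which meets $Q$ in $q=[0,1]^{m+1}$. In this copy consider the hyperplanes
\[
\{z_a=0\},\quad\{z_a=\tfrac12\},\quad\{z_a=1\}\quad(1\le a\le m+1),\qquad\{z\cdot v=n\}\quad(v\in\mathcal V),
\]
where $\mathcal V$ is a finite $\frac14$-net of the unit sphere. They divide $K:=[-5n,5n]^{m+1}$ into convex \emph{chambers}. The hyperplanes of the last type miss $q$, so the $2^{m+1}$ halves of $q$ are chambers. A chamber is \emph{outer} if it meets $\partial K$.

Form the graph whose vertices are the chambers and whose edges are their common facets. Let $N$ be the number of its directed simple paths and cycles. We let $\mathcal P$ consist of all pairs of distinct edges lying in a common hyperplane, for all the finitely many choices of $q$. For almost every $x$ all edges are generic.

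The graph has two properties.
\begin{itemize}
\item[(i)] A simple cycle contains two distinct coplanar edges, because it crosses each hyperplane an even number of times.
\item[(ii)] The union of three edge-disjoint paths from a half of $q$ to outer chambers contains two distinct coplanar edges.
\end{itemize}
To see (ii), choose a point of $\partial K$ in each of the three final chambers. Two of these points, say $z$ and $z'$, form an angle of at most $2\pi/3$ at the origin. If $v\in\mathcal V$ is within $\frac14$ of their unit bisector, then $z\cdot v$ and $z'\cdot v$ are at least $5n/4$. So both paths cross $\{z\cdot v=n\}$.

\emph{Step 2: moving to the boundary of $q$.} Let $f$ be an edge between two halves of $q$, with $|e(f)|\ge N\delta$. We claim that there is an edge $f'\subset\partial q$ with
\begin{equation}\label{eq:step}
\big||e(f)|-|e(f')|\big|\le N\delta\Delta .
\end{equation}
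By \eqref{eq:closed}, the fluxes form a flow on the graph which is conserved at all chambers that are not outer. Decompose it into at most $N$ simple cycles and simple paths between outer chambers, all directed along the flow, with weights $\lambda_\gamma>0$. Then $|e(g)|=\sum_{\gamma\ni g}\lambda_\gamma$ for every edge $g$.

Call $\gamma$ \emph{thick} if $\lambda_\gamma>\delta\Delta$; then $h(\lambda_\gamma)>\Delta$. Two consecutive crossings of a hyperplane by $\gamma$ have fluxes of opposite signs. By \eqref{eq:defect}, a thick $\gamma$ therefore crosses no hyperplane twice. In particular it is a path.

Some $\gamma_1\ni f$ has weight at least $\delta$, and so is thick. Follow it from $f$ to its first edge $f'$ in $\partial q$. Let $\gamma$ be any thick path. By \eqref{eq:defect} again, no edge of $\gamma$ is coplanar with a different edge of $\gamma_1$. Hence $\gamma\cup\gamma_1$ has no two distinct coplanar edges. By (i) it is a forest, and its leaves are outer chambers. By (ii), every half of $q$ has degree at most $2$ in it. Thus, if $\gamma$ contains one of the two edges of $\gamma_1$ at a half of $q$, it contains the other. It follows that $\gamma$ contains $f$ if and only if it contains $f'$. The paths and cycles that are not thick have total weight at most $N\delta\Delta$. This proves \eqref{eq:step}.

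\emph{Step 3: conclusion.} Take $A\ge(k+1)N+2^m$. On a face $f$ of a child of $Q$, exactly $k$ coordinates are constant, with values in $\{0,\frac12,1\}$. If one of them equals $\frac12$, apply Step 2 to the section $q$ defined by the other $k-1$. The new face $f'$ has one fewer constant coordinate equal to $\frac12$.

After at most $k$ steps we reach a face $f''$ contained in a face $F$ of $Q$. All the fluxes met on the way are at least $N\delta$ in absolute value, so each step is allowed. By \eqref{eq:defect}, the other halves of $F$ have flux at most $\delta\Delta$ in absolute value. Hence $\big||e(f)|-|e(F)|\big|\le(kN+2^m)\delta\Delta$.
\end{proof}

\subsection{Branching cubes}

Let $(\zeta_i)_{i\in\Z}$ be independent and uniform in $\{0,1\}^n$. The cubes of \emph{level} $j\in\Z$ are
\[
\D_j:=\big\{x_j+2^{-j}(z+[0,1]^n):z\in\Z^n\big\},\qquad x_j:=\sum_{i>j}2^{-i}\zeta_i .
\]
Their faces are the faces of level $j$. The grid $\D_{j+1}$ consists of the children of $\D_j$, and $x_j$ is uniform in $[0,2^{-j}]^n$. Thus, for a non-negative measurable function $\varphi$ of a cube,
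\begin{equation}\label{eq:avg}
\E\sum_{Q\in\D_j}\varphi(Q)=2^{jn}\int_{\R^n}\varphi\big(x+2^{-j}[0,1]^n\big)\,dx .
\end{equation}

Almost surely, all faces and all the polytopes used in Lemma \ref{lem:inherit} are generic, and no $\Sigma_i$ lies in a hyperplane of a grid. Almost surely there is also a level $j_*$ at which $\supp Z$ lies in the interior of one cube. Faces of level $j\le j_*$ then have zero flux.

Let $\beta$ be uniform in $(0,\frac12)$ and independent of the grids. We round the fluxes by setting
\[
\varrho(t):=2A\delta\,\sgn(t)\Big\lfloor\frac{|t|}{2A\delta}+\beta\Big\rfloor,\qquad u(f):=\varrho(e(f)).
\]
The function $\varrho$ is odd, vanishes on $[-A\delta,A\delta]$, and satisfies $|\varrho(t)-t|\le2A\delta$. The probability that $|\varrho(a)|\ne|\varrho(b)|$ is at most $\big||a|-|b|\big|/(A\delta)$.

\begin{defin}
A cube $B\in\D_j$ is \emph{branching} if some face $f$ of a child of $B$ satisfies $u(f)\ne0$ and $|u(f)|\ne|u(F)|$ for all faces $F$ of $B$. The \emph{weight} of $B$ is
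\[
w(B):=\sum_{i\ge j}2^{-ik}\,\#\{f\text{ of level }i:\ f\subset\partial B,\ u(f)\ne0\}.
\]
\end{defin}

The weight will be the cost of treating the inside of $B$ independently of the outside.

\begin{proposition}\label{prop:weight}
We have $\displaystyle\E\sum_{B\text{ branching}}w(B)\le C\mathcal A$.
\end{proposition}

\begin{proof}
Given the grids, a cube $B$ is branching with probability at most $C\Delta(B)$. This is trivial if $\Delta(B)\ge1$, and otherwise it follows from Lemma \ref{lem:inherit} and the properties of $\varrho$. By \eqref{eq:avg} and Lemma \ref{lem:sum},
\begin{equation}\label{eq:pack}
\E\sum_{j\in\Z}2^{-jk}\,\#\{B\in\D_j\text{ branching}\}\le C\mathcal A .
\end{equation}

Now let $B\in\D_j$ be any cube and let $i\ge j$. The $m$-plane of a face $f\subset\partial B$ of level $i$ meets $B$ in an $m$-cube $\Pi\subset\partial B$ of side $2^{-j}$. At most $C2^{(i-j)(k-1)}$ different $\Pi$ arise in this way. Put
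\[
b_i(\Pi):=\sum_{f\subset\Pi\text{ of level }i}h(e(f))-h(e(\Pi))\ge0 .
\]
Since $u(f)\ne0$ implies $h(e(f))=1$, at most $1+b_i(\Pi)$ faces of level $i$ in $\Pi$ have $u(f)\ne0$. Therefore
\begin{equation}\label{eq:w}
w(B)\le C2^{-jk}+\sum_{i\ge j}2^{-ik}\sum_\Pi b_i(\Pi).
\end{equation}

The first term, summed over the branching cubes, is controlled by \eqref{eq:pack}. We sum the second term over all cubes. Fix the position of $\Pi$ relative to $B$, and let $(v_j)$ be the sequence associated with the coordinate plane parallel to $\Pi$ and its standard unit cube. By \eqref{eq:avg},
\[
\E\sum_{B\in\D_j}b_i(\Pi)=2^{jn}\big(2^{(i-j)m}2^{-im}v_i-2^{-jm}v_j\big)=2^{jk}(v_i-v_j).
\]
By \eqref{eq:tel}, each coordinate plane therefore contributes at most
\[
C\sum_{j\in\Z}\sum_{i\ge j}2^{-(i-j)}(v_i-v_j)\le C\sum_{p\ge0}p\,2^{-p}\mathcal A\le C\mathcal A.\qedhere
\]
\end{proof}

\section{Correction of the multiplicities}\label{sec:corr}

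\subsection{Correcting a list one entry at a time}

The next lemma turns approximate linear relations into exact ones. Each entry is corrected without knowledge of the later entries.

\begin{lemma}\label{lem:online}
Let $r$ be a gauge and let $\ell\in\N$. There are $\kappa\in(0,1)$ and functions $y_i=y_i(t_1,\dots,t_i)$, for $1\le i\le\ell$, such that for every $t\in\R^\ell$:
\begin{itemize}
\item[(a)] $|t_i-y_i|+\kappa<r(y_i)$ for all $i$;
\item[(b)] if $c\in\Z^\ell$, $\sum_i|c_i|\le2^{n+1}$ and $|\sum_ic_it_i|\le\kappa$, then $\sum_ic_iy_i=0$.
\end{itemize}
\end{lemma}

\begin{proof}
For given $\kappa$ the claim reads $\forall t_1\exists y_1\cdots\forall t_\ell\exists y_\ell$: (a) and (b) hold. Suppose it fails for $\kappa=1/\nu$, for every integer $\nu\ge2$. Then for each $\nu$ there is a rule that chooses $t_i^\nu$ in terms of $y^\nu_1,\dots,y^\nu_{i-1}$ so that (a) or (b) fails, whatever the numbers $y_i^\nu$ are.

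Fix a non-principal ultrafilter $\mathcal U$ on the indices $\nu$. In the vector space of all real sequences, let $\mathcal N$ be the subspace of those with $\mathcal U$-limit zero. Choose a linear projection $\pi$ onto $\mathcal N$ that vanishes on the constant sequences. We answer all the rules at once: when they produce the sequence $t_i=(t_i^\nu)_\nu$, we take $y_i:=t_i-\pi t_i$.

Then $t_i-y_i\in\mathcal N$. If $t_i$ has a finite $\mathcal U$-limit, $y_i$ is the constant sequence equal to this limit. Otherwise $|y_i^\nu|\to\infty$ along $\mathcal U$. In both cases $r(y_i^\nu)$ has a positive $\mathcal U$-limit, so (a) holds for $\mathcal U$-almost all $\nu$.

Next, fix one of the finitely many vectors $c$. If $|\sum c_it_i^\nu|\le1/\nu$ for $\mathcal U$-almost all $\nu$, then $\sum c_it_i\in\mathcal N$, and so $\sum c_iy_i=0$. Otherwise the hypothesis of (b) fails for $\mathcal U$-almost all $\nu$. Hence (a) and (b) both hold for some $\nu$, a contradiction.
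\end{proof}

A list $\bt=(t_1,\dots,t_l)$ with $l\le\ell$ thus defines an odd function $\phi_\bt$ on $\{0,\pm t_1,\dots,\pm t_l\}$, by $\phi_\bt(\pm t_i):=\pm y_i$ and $\phi_\bt(0):=0$. It is well defined by (b), applied to the list padded with zeros. It satisfies $|t-\phi_\bt(t)|+\kappa<r(\phi_\bt(t))$ on its domain; for $t=0$ this follows from the lemma applied to the zero list. If $\bt$ is an initial segment of $\bt'$, then $\phi_{\bt'}$ extends $\phi_\bt$.

\subsection{Proof of Theorem \ref{th:corr}}

Let $M$ be a large integer, which will be fixed in Step 4 in terms of $n$ and $\varepsilon$ only. Let $\ell_0=\ell_0(n,M)$ bound the number of faces of levels $j,\dots,j+M$ contained in a cube of level $j$. Let $\kappa$ be given by Lemma \ref{lem:online} with $\ell:=M\ell_0$, and put
\[
\delta:=\frac{\kappa}{2^{n+2}A}.
\]
Given $Z$, we use the notation of Section \ref{sec:flux} with this $\delta$.

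\medskip
\emph{Step 1: cutting a few cubes.} Let $a$ and $b$ be uniform in $\{0,\dots,M-1\}$, independent of each other and of all previous choices. For $B\in\D_j$, let $\widehat B\supset B$ be the cube whose level is the largest integer $j'\le j$ with $j'\equiv a\pmod M$. The \emph{generation} of a branching cube is the number of branching cubes that strictly contain it. It is finite, because branching cubes have level at least $j_*$. A branching cube $B$ is \emph{cut} if
\[
B\cap\partial\widehat B\ne\emptyset\qquad\text{or}\qquad\text{its generation is congruent to $b$ modulo $M$}.
\]

Condition on $\beta$ and on $(\zeta_i)_{i>j}$. This determines the branching cubes of level $j$ and their weights. The position of such a cube in its ancestor of level $j-p$ is still uniform, so it touches the boundary of that ancestor with probability at most $2n2^{-p}$. The first alternative therefore has conditional probability at most $4n/M$. The second has conditional probability $1/M$. By Proposition \ref{prop:weight}, we can fix all the random choices so that the almost sure properties hold and
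\begin{equation}\label{eq:cut}
\sum_{B\text{ cut}}w(B)\le C\mathcal A/M .
\end{equation}

\medskip
\emph{Step 2: the list of a cube.} For $G\in\D_j$, let $\bt[G]$ be the list of the numbers $u(f)$, where $f\subset G$ runs over the faces of levels $j,\dots,j+M$. The order and the orientations are fixed once for each $G$.

Let $Q$ be a cube of the grids. Its \emph{root} $B_0$ is the smallest cut cube containing $Q$, possibly $Q$ itself. If there is none, we put $B_0:=\R^n$ and let $\bt[B_0]$ be empty. The branching cubes $B$ with $Q\subset B\subsetneq B_0$ are not cut and have consecutive generations, so there are fewer than $M$ of them. Let $G_1\supsetneq\dots\supsetneq G_p$ be the distinct cubes among the corresponding $\widehat B$. We call them the \emph{blocks} of $Q$. By concatenation we define
\[
\bt(Q):=\bt[B_0]\,\bt[G_1]\cdots\bt[G_p],\qquad\phi_Q:=\phi_{\bt(Q)} .
\]
This list has length at most $\ell$. We claim:
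\begin{itemize}
\item[(P1)] If $f$ is a face of $Q$ or of a child of $Q$, then $u(f)$ lies in the domain of $\phi_Q$.
\item[(P2)] If $Q'$ is a child of $Q$ that is not cut, then $\bt(Q)$ is an initial segment of $\bt(Q')$.
\item[(P3)] If $Q$ and $Q'$ intersect and have the same level and the same root, then one of $\bt(Q)$, $\bt(Q')$ is an initial segment of the other.
\end{itemize}

For (P1), let $B$ be the smallest branching cube containing $Q$. The values of $u$ on the faces of $B$ and of its children occur in $\bt[B_0]$ if $B=B_0$, and in $\bt[\widehat B]$ otherwise. The cubes $Q''$ with $Q\subset Q''\subsetneq B$ are not branching, so their children carry no new non-zero values, up to sign. If no such $B$ exists, the same argument, started at a level below $j_*$, shows that all the values in question vanish.

Property (P2) is immediate from the definition.

For (P3), let $G=\widehat B$ be a block of $Q$. Since $B$ is not cut, $Q\subset B$ lies in the interior of $G$, and so $Q'\subset G$. By symmetry, all the blocks of $Q$ and of $Q'$ contain $Q\cup Q'$, and together they form a chain. Let $G_*$ be its smallest element. If $G\ne G_*$, then the level of $G_*$ exceeds that of $G$ by at least $M$, so it exceeds the level of $B$. As $Q\subset G_*\cap B$, we get $Q'\subset G_*\subset B$. Thus $G$ is a block of $Q'$ too. The two families of blocks can therefore differ only in $G_*$, which proves (P3).

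\medskip
\emph{Step 3: the corrected fluxes.} For each face $f$ choose a cube $Q\supset f$ of the same level, and put $u'(f):=\phi_Q(u(f))$. Since $|e(f)-u(f)|\le2A\delta\le\kappa$, we have
\begin{equation}\label{eq:close}
|e(f)-u'(f)|<r(u'(f))\le1,\qquad u'(f)=0\ \text{ if }|e(f)|\le\delta.
\end{equation}

Call a face $f$ of level $i$ \emph{bad} if $u(f)\ne0$ and $f\subset\partial B$ for some cut cube $B$ of level at most $i$. By \eqref{eq:cut},
\begin{equation}\label{eq:bad}
\sum_{i\in\Z}2^{-ik}\,\#\{\text{bad faces of level }i\}\le C\mathcal A/M.
\end{equation}
If $f$ is not bad, then $u'(f)=\phi_Q(u(f))$ for \emph{every} cube $Q\supset f$ of the same level. This is clear if $u(f)=0$. Otherwise no cut cube contains one of these cubes without containing all of them. They then have the same root, and (P1) and (P3) apply.

The flux $e$ satisfies the relations
\begin{equation}\label{eq:rel}
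\sum_{f\subset\partial q}e(f)=0,\qquad\qquad\sum_{f\subset F}e(f)-e(F)=0 .
\end{equation}
In the first, $q$ is an $(m+1)$-dimensional face of a cube $Q$, and $f$ runs over its facets. In the second, $F$ is a face of a cube $Q$, and $f$ runs over its $2^m$ halves. Each relation has at most $2^{n+1}$ terms.

We claim that $u'$ satisfies exactly every relation in which no bad face occurs. First, $u'=\phi_Q\circ u$ on all the faces of such a relation. For faces of $Q$ this was just shown. If $f$ is a half of $F$ with $u(f)\ne0$, then the child of $Q$ containing $f$ is not cut, since $f$ is not bad; so (P1) and (P2) give $u'(f)=\phi_Q(u(f))$. Second, $u$ satisfies the relation up to an error of at most $2^{n+1}\cdot2A\delta=\kappa$. The claim follows from Lemma \ref{lem:online}(b).

By \eqref{eq:close}, $u'$ satisfies each of the remaining relations up to an error of at most $2^{n+1}$.

\medskip
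\emph{Step 4: the current $W$.} For a face $f$ of level $j$, let $f^*$ be the orthogonal coordinate $k$-cube with the same centre and side, oriented so that its flux through $f$ is $1$. Define the dual $(k-1)$-cube $q^*$ of an $(m+1)$-dimensional face $q$ similarly. Put
\[
U_j:=\sum_{f\text{ of level }j}u'(f)\cur{f^*}.
\]
The sum is finite, and $U_j=0$ for $j\le j_*$. The coefficient of $\cur{q^*}$ in $\partial U_j$ is $\pm\sum_{f\subset\partial q}u'(f)$.

Let $p_j:\R^n\to\R^n$ act on each coordinate as follows. On each interval of the grid of level $j$ it fixes the endpoints, collapses the middle half to the midpoint, and is affine on the two outer quarters. Let $f$ be a face of level $j+1$. If $f$ is a half of a face $F$ of level $j$, then $p_j$ maps $f^*$ onto $F^*$. Otherwise it lowers the dimension of $f^*$. Hence
\[
(p_j)_\#U_{j+1}-U_j=\sum_{F\text{ of level }j}\Big(\sum_{f\subset F}u'(f)-u'(F)\Big)\cur{F^*}.
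\]

The affine homotopy from $p_j$ to the identity gives $\partial U_{j+1}-(p_j)_\#\partial U_{j+1}=\partial Y_j$. Under this homotopy a dual cube $q^*$ of level $j+1$ is dilated or shrunk along its axes and translated orthogonally. It therefore sweeps a $k$-polytope of diameter at most $C2^{-j}$, and $Y_j$ is the sum of these polytopes with the coefficients of $\partial U_{j+1}$. Put $W_j:=Y_j+(p_j)_\#U_{j+1}-U_j$. Then
\[
\partial W_j=\partial U_{j+1}-\partial U_j .
\]

By Step 3, $W_j$ is a sum of polytopes of diameter at most $C2^{-j}$, with coefficients at most $2^{n+1}$ in absolute value. Each polytope lies within $C2^{-j}$ of a bad face of level $j$ or $j+1$, and each bad face accounts for at most $C$ of them. By \eqref{eq:bad},
\[
\sum_j\big(\Sz(W_j)+\M(W_j)\big)\le C\mathcal A/M .
\]
We fix $M$ so that $C/M\le\varepsilon$. Then $W:=\sum_{j\ge j_*}W_j$ converges in mass, is rectifiable and satisfies point 3. Moreover $\partial U_j\to\partial W$ weakly as $j\to+\infty$.

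\medskip
\emph{Step 5: the current $Z'$.} Let $T$ be the union of the $(k-1)$-skeleton of the complex and of the sets $\supp Z\cap\partial B$, for $B$ branching. It is $\haus^k$-null.

Near a point outside the skeleton, $\supp Z$ is contained in a single $k$-plane, which cannot meet both members of a generic coplanar pair. So all sufficiently small cubes near that point have $\Delta=0$, and by Lemma \ref{lem:inherit} they are not branching. Hence the branching cubes are locally finite outside the skeleton, and $T$ is compact. Every bad face meets $T$, so $W_j$ is supported within $C2^{-j}$ of $T$. Thus $W$ is almost polyhedral.

Let $x\in\supp Z\setminus T$. Choose a ball $O$ around $x$ which meets the boundary of no branching cube, and in which $Z$ is a plane of multiplicity $\theta(x)$. All the cubes in $O$ have the same list, hence the same function $\phi$. The faces in $O$ have flux $0$ or $\pm\theta(x)$, and the second case occurs at all large levels. We define
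\[
\theta'(x):=\phi\big(\varrho(\theta(x))\big).
\]
This function is locally constant outside $T$. By \eqref{eq:close} it satisfies points 1 and 2. So $Z':=\cur{E,\tau,\theta'}$ is almost polyhedral.

It remains to show that $U_j\to Z'$ weakly, for then $\partial Z'=\partial W$. Near $x$ and for large $j$ we have $u'(f)=\theta'(x)e(f)/\theta(x)$. Test $U_j$ on a form $\varphi\,dx_{i_1}\wedge\dots\wedge dx_{i_k}$ supported near $x$. Up to an error $o(1)$, the result is a Riemann sum of mesh $2^{-j}$, in the variables $x_{i_1},\dots,x_{i_k}$, for the action of $Z'$ on that form. Hence $U_j\to Z'$ weakly outside $T$.

Finally, let $T_\rho$ be the $\rho$-neighbourhood of $T$. We have $|u'|\le1+\sum_i|\theta_i|$, and $u'(f)=0$ unless $f$ meets $\supp Z$. So for large $j$ the mass of $U_j$ in $T_\rho$ is at most a constant, depending on $Z$, times $\haus^k(\supp Z\cap T_{2\rho})$. This tends to zero with $\rho$, because $T$ is compact and null. The proof is complete.\qed

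\section{Lower semicontinuity and relaxation}\label{sec:rel}

In this section $H$ is a non-decreasing branching function and $\sigma$ is any $k$-anisotropy.

\subsection{Matching the boundary}

\begin{proposition}\label{prop:match}
Let $R\in\Pol$ and $\eta>0$. Then $R$ has an almost polyhedral competitor $S$ with $\MH(S)\le\Phi(R)+\eta$.
\end{proposition}

\begin{proof}
Take $P_j\in\Pol$ with $\F(P_j-R)\to0$ and $\MH(P_j)\to\Phi(R)<+\infty$. By (F2) there are $X_j\in\Pol$ with $\M(X_j)\to0$ such that
\[
Z_j:=P_j-R-X_j
\]
is a cycle. We may assume that the supports of $P_j$, $R$ and $X_j$ overlap only in $\haus^k$-null sets. Indeed, since $k<n$, we can first translate $P_j$ by a small generic vector. After choosing $X_j$, we replace it by a small generic translate plus the prism joining the two boundaries.

We distinguish three cases.

\emph{Case 1: $H(t)/t$ is bounded.} Then $\MH(X_j)\to0$, and $S:=P_j-X_j$ works for large $j$.

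In the other two cases we apply Theorem \ref{th:corr}. We write the corrected current as $Z_j'=P_j'-R_j'-X_j'$, according to the three supports, with $\partial Z_j'=\partial W_j$. Then
\[
S_j:=P_j'+(R-R_j')-X_j'-W_j
\]
is an almost polyhedral competitor for $R$.

\emph{Case 2: $H(0^+)>0$.} Here $s_0:=\sup_j\Sz(P_j)+\Sz(R)$ is finite. Let $I$ be the finite set of the multiplicities of $R$ and their opposites. Given $\varepsilon>0$, choose a gauge $r$ such that
\[
r(y)\le\dist(y,I\setminus\{y\}),\qquad H(y)\le(1+\varepsilon)H(t)\quad\text{whenever }|t-y|<r(y).
\]
At each $y$ this is possible by lower semicontinuity. For large $|y|$ one can take $r(y)=1$, because $H(y)/H(y-1)\to1$ as $y\to+\infty$. The last fact follows from monotonicity if $H$ is bounded, and from $H(y)\le H(y-1)+H(1)$ otherwise.

Apply Theorem \ref{th:corr} to $Z_j$ with these $\varepsilon$ and $r$. The number $\delta$ does not depend on $j$. By point 1,
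\[
R_j'=R,\qquad\MH(P_j')\le(1+\varepsilon)\MH(P_j).
\]
By points 1 and 2, $\Sz(X_j')\le\M(X_j)/\delta$ and $\M(X_j')\le(1+1/\delta)\M(X_j)$. So $\MH(X_j')\to0$ by \eqref{eq:sm}. By point 3, $\Sz(W_j)+\M(W_j)\le\varepsilon(s_0+\M(X_j)/\delta)$. Using \eqref{eq:sm} once more, we find
\[
\limsup_{j\to\infty}\MH(S_j)\le(1+\varepsilon)\Phi(R)+\varepsilon\,\sigma_+H(1)\,s_0 .
\]
It suffices to take $\varepsilon$ small and then $j$ large.

\emph{Case 3: $H(0^+)=0$ and $H(t)/t\to+\infty$ as $t\to0^+$.} By subadditivity $H$ is continuous. Let $\theta_j$ be the multiplicity of $P_j$. We first show that, along a subsequence,
\begin{equation}\label{eq:dust}
\lim_{\lambda\to0}\lim_{j\to\infty}\int H_\lambda(\theta_j)\,d\haus^k=0 .
\end{equation}
Let $\nu_j$ be the image of the measure $H(\theta_j)\haus^k$ under the map $|\theta_j|$. These measures have bounded masses, so a subsequence converges weakly to a measure $\nu$ on the compact interval $[0,+\infty]$. The function $H_\lambda/H$ extends continuously to this interval, with value $0$ at $0$. The inner limit in \eqref{eq:dust} is therefore $\int H_\lambda/H\,d\nu$. The integrand is at most $2$ by \eqref{eq:hl}, and it tends to zero pointwise as $\lambda\to0$. This proves \eqref{eq:dust}.

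Let $\delta$ correspond to $\varepsilon=1$ and $r\equiv1$. For $\lambda>0$, apply Theorem \ref{th:corr} to $Z_j/\lambda$ and multiply the result by $\lambda$. The multiplicity $\vartheta_j$ of $Z_j$ changes by at most $\lambda$, and it becomes zero where $|\vartheta_j|\le\delta\lambda$. Put
\[
a_j:=H(\lambda)\int\min\Big\{1,\frac{|\vartheta_j|}{\delta\lambda}\Big\}\,d\haus^k
\le\frac1\delta\Big(\int H_\lambda(\theta_j)\,d\haus^k+H(\lambda)\Sz(R)+\frac{H(\lambda)}{\lambda}\M(X_j)\Big).
\]
By subadditivity and monotonicity of $H$,
\[
\MH(P_j')\le\MH(P_j)+\sigma_+a_j,\qquad\MH(R-R_j')\le\sigma_+H(\lambda)\Sz(R).
\]
Point 3 and \eqref{eq:sm} give $\MH(W_j)\le\sigma_+a_j$. As in Case 2, $\MH(X_j')\to0$ for fixed $\lambda$. Hence
\[
\limsup_{j\to\infty}\MH(S_j)\le\Phi(R)+\sigma_+H(\lambda)\Sz(R)+2\sigma_+\limsup_{j\to\infty}a_j .
\]
By \eqref{eq:dust}, the last two terms tend to zero with $\lambda$.
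\end{proof}

Proposition \ref{prop:match} and Lemma \ref{lem:shape} give, for every $k$-dimensional cube $Q\subset L$,
\begin{equation}\label{eq:cube}
\Phi(\theta\cur Q)=\psi(\theta,L)\haus^k(Q).
\end{equation}
If $(\theta_i,L_i)\to(\theta,L)$, we can choose unit cubes $Q_i\subset L_i$ and $Q\subset L$ with $\theta_i\cur{Q_i}\to\theta\cur Q$ in flat norm. Hence $\psi$ is lower semicontinuous.

\subsection{Proof of the upper bound in \eqref{eq:main}}

Let $R=\cur{E,\tau,\theta}$ with $\theta\ne0$ on $E$. We may assume that the measure $\nu:=\psi(\theta,L_\tau)\haus^k\res E$ is finite. Let $S_{x,\rho}$ be the tangent disc at $x$ of radius $\rho$, with orientation $\tau(x)$ and multiplicity $\theta(x)$. Fix $\eta>0$. By (F3), Lemma \ref{lem:shape} and the differentiation of rectifiable measures, for almost every $x\in E$ and all small $\rho$ we have
\begin{gather*}
\F\big(R\res B(x,\rho)-S_{x,\rho}\big)\le\eta\,\M\big(R\res B(x,\rho)\big),\\
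\Phi(S_{x,\rho})\le\psi\big(\theta(x),L_{\tau(x)}\big)\,\omega_k\rho^k\le\nu\big(B(x,\rho)\big)+\eta\,\M\big(R\res B(x,\rho)\big).
\end{gather*}
By the Vitali--Besicovitch theorem, finitely many disjoint balls of this kind contain all the mass of $R$ except at most $\eta$. The sum $S_\eta$ of the corresponding discs satisfies
\[
\F(R-S_\eta)\le\eta\big(1+\M(R)\big),\qquad\Phi(S_\eta)\le\nu(\R^n)+\eta\,\M(R).
\]
Letting $\eta\to0$ gives $\Phi(R)\le\nu(\R^n)$.

\subsection{Proof of the lower bound in \eqref{eq:main}}

Let $Q\subset L$ be a $k$-dimensional cube containing $D_L$. By \eqref{eq:cube}, subadditivity and the upper bound,
\begin{equation}\label{eq:disc}
\Phi(\theta\cur{D_L})\ge\Phi(\theta\cur Q)-\Phi(\theta\cur{Q\setminus D_L})\ge\omega_k\,\psi(\theta,L).
\end{equation}

For general $R=\cur{E,\tau,\theta}$ we use the blow-up method of \cite{fm}. We may assume $\Phi(R)<+\infty$. Choose $P_j\in\Pol$ with $\MH(P_j)\to\Phi(R)$ and
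\[
P_j-R=X_j+\partial Y_j,\qquad\sum_j\big(\M(X_j)+\M(Y_j)\big)<+\infty.
\]
Along a subsequence, the measures $B\mapsto\MH(P_j\res B)$ converge weakly-$*$ to a measure $\mu$ with $\mu(\R^n)\le\Phi(R)$.

The currents $Y_j$ are normal. For each $x$ and almost every $\rho$, the masses of their slices by $\partial B(x,\rho)$ are summable. So $P_j\res B(x,\rho)\to R\res B(x,\rho)$ in flat norm. Since $\Phi$ is lower semicontinuous and $\Phi\le\MH$, we get
\[
\Phi\big(R\res B(x,\rho)\big)\le\mu\big(\overline{B(x,\rho)}\big).
\]
Rescale, and let $\rho\to0$ through these radii. By (F3), the lower semicontinuity of $\Phi$ and \eqref{eq:disc},
\[
\limsup_{\rho\to0}\frac{\mu\big(\overline{B(x,\rho)}\big)}{\omega_k\rho^k}\ge\psi\big(\theta(x),L_{\tau(x)}\big)\qquad\text{for $\haus^k$-a.e. }x\in E.
\]
By the density theorem \cite[Thm.~2.56]{afp}, $\mu\ge\psi(\theta,L_\tau)\haus^k\res E$. This proves \eqref{eq:main}.

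Finally, $\MH$ is lower semicontinuous if and only if $\MH=\Phi$. By \eqref{eq:main}, this holds if and only if $\psi(\theta,L)=H(\theta)\sigma(L)$ for all $\theta$ and $L$. Theorem \ref{th:main} is proved.\qed

\section{Further results on $H$-semielliptic anisotropies}\label{sec:rem}

We now prove Theorem \ref{th:cons}. We begin with the classical projection inequality. Let $\omega$ be a simple $k$-covector, so that $\omega$ is the pull-back of the volume form under a linear map $\pi:\R^n\to\R^k$. Let $S=\cur{E,\tau,\vartheta}$ be a competitor for $\theta\cur{D_L}$, and let the unit $k$-vector $\xi$ orient $L$. By the constancy theorem, $\pi_\#S=\theta\,\pi_\#\cur{D_L}$. Being subadditive and lower semicontinuous, $H$ is countably subadditive. The area formula therefore gives
\begin{equation}\label{eq:proj}
\int_EH(\vartheta)\,|\langle\omega,\tau\rangle|\,d\haus^k\ge\omega_k\,H(\theta)\,|\langle\omega,\xi\rangle| .
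\end{equation}
In particular, the orthogonal projection onto $L$ gives $\psi(\theta,L)\ge H(\theta)\min\sigma$.

\subsection{Dimension one and codimension one}

\begin{proof}[Proof of Theorem \ref{th:cons}, point 1]
All $k$-vectors and $k$-covectors are simple. By the Hahn--Banach theorem and \eqref{eq:proj}, $\psi(\theta,\cdot)\ge H(\theta)\sigma^{**}$.

Conversely, extend $\psi(\theta,\cdot)$ homogeneously to $\Lambda_k(\R^n)$, and let $\xi_1,\xi_2$ be independent $k$-vectors. Their planes meet in dimension $k-1$. Multiply a suitable triangle by a $(k-1)$-cube of side $s$ in this intersection. We obtain a prism with three faces whose $k$-vectors are $s^{k-1}$ times $\xi_1$, $\xi_2$ and $\xi_1+\xi_2$. Its other faces, if any, have area $O(s^{k-2})$. Competitors for the first two faces, together with these other faces, form a competitor for the third. Using Lemma \ref{lem:shape} and letting $s\to\infty$, we see that $\psi(\theta,\cdot)$ is subadditive. It is thus convex and at most $H(\theta)\sigma$, so it is at most $H(\theta)\sigma^{**}$. Now apply \eqref{eq:main}.
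\end{proof}

\begin{rem}
In the existence theorem \cite[Thm.~1.8]{bm}, hypermetricity is used only to obtain lower semicontinuity. Hence the transport problem of \cite{bm} has a solution for every convex $1$-anisotropy in every $\R^n$, provided that $H$ is non-decreasing, $H(t)/t\to+\infty$ as $t\to0^+$, and the infimum is finite. This special case can also be obtained from projections alone, without Theorem \ref{th:corr}.
\end{rem}

\subsection{The size functional}

\begin{proof}[Proof of Theorem \ref{th:cons}, point 2]
Let $\theta\ne0$, and let $Q$ be a $k$-dimensional cube in the relative interior of $D_L$. Let $S$ be an almost polyhedral competitor for $\theta\cur Q$. The set $K:=\supp S\cup\overline{D_L\setminus Q}$ is compact and rectifiable. It supports the normal current $S+\theta\cur{D_L\setminus Q}$, whose boundary is $\theta\,\partial\cur{D_L}$.

A retraction of $K$ onto $\partial D_L$ could be approximated by a Lipschitz retraction of a neighbourhood of $K$. Pushing forward, we would obtain a normal $k$-current with non-zero boundary in an $\haus^k$-null set, which is impossible. So Almgren's condition applies to $K$.

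The multiplicity of an almost polyhedral current is non-zero almost everywhere on its support. Hence
\[
\omega_k\,\sigma(L)\le\int_K\sigma(T_xK)\,d\haus^k\le\MH(S)+\sigma(L)\haus^k(D_L\setminus Q).
\]
By Proposition \ref{prop:match} and \eqref{eq:cube}, $\psi(\theta,L)\ge\sigma(L)$. Theorem \ref{th:main} concludes the proof.
\end{proof}

\subsection{The role of convexity for $k=2,\dots,n-2$}

Let $H(\theta)=|\theta|^\alpha$ with $0\le\alpha<1$. The next two propositions prove point 3 of Theorem \ref{th:cons}. The first is the analogue of a result of Burago and Ivanov \cite{bi} for integer chains spanning a disc of multiplicity one.

We use the following form of \v Sver\'ak's three-matrix theorem. Let $A_1,A_2,A_3\in\R^{m\times k}$ have pairwise differences of rank at least $2$, and let $v_j\in W^{1,1}((0,1)^k;\R^m)$ satisfy $\dist(\nabla v_j,\{A_1,A_2,A_3\})\to0$ in $L^1$. Then a subsequence of $\nabla v_j$ converges in $L^1$ to one of the $A_i$. For equi-Lipschitz sequences see \cite[Sect.~2.4]{muller}; the general case follows by Zhang's truncation lemma \cite{zhang}.

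\begin{proposition}
For $2\le k\le n-2$ there is a non-convex $k$-anisotropy $\tilde\sigma$ such that $\M_{H,\tilde\sigma}$ is flat lower semicontinuous on $\Rect$.
\end{proposition}

\begin{proof}
Write the points of $\R^n$ as $(y,z)\in\R^k\times\R^m$. For $i=1,2,3$, let $(a_i,b_i)$ be $(1,5)$, $(2,-4)$, $(-3,-1)$, and put $A_iy:=(a_iy_1,b_iy_2,0,\dots,0)$. The differences of these matrices have rank $2$. The graph $L_i$ of $A_i$ is spanned by
\[
\xi_i:=(e_1+a_ie_{k+1})\wedge(e_2+b_ie_{k+2})\wedge e_3\wedge\dots\wedge e_k .
\]
Since $\sum a_i=\sum b_i=\sum a_ib_i=0$, the average of the $\xi_i$ is $e_1\wedge\dots\wedge e_k$.

Let $J(L)$ be the Jacobian of the projection $L\to\R^k$. Put
\[
\sigma(L):=J(L)+\dist(L,\{L_1,L_2,L_3\}),\qquad\tilde\sigma:=\psi_{H,\sigma}(1,\cdot).
\]
The function $\tilde\sigma$ is positive by \eqref{eq:proj}. It is continuous, as one sees by rotating competitors. By homogeneity, $\psi_{H,\sigma}(\theta,L)=H(\theta)\tilde\sigma(L)$. So $\M_{H,\tilde\sigma}=\Phi_{H,\sigma}$ by Theorem \ref{th:main}, and this functional is lower semicontinuous.

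Suppose that $\tilde\sigma$ is convex. Since $\|\xi_i\|_{\tilde\sigma}\le\|\xi_i\|_\sigma=1$, we get $\tilde\sigma(\R^k\times\{0\})\le1$. Hence $Q:=[0,1]^k\times\{0\}$ has competitors $S_j=\cur{E_j,\tau_j,\theta_j}$ with $\limsup_j\MH(S_j)\le1$.

\emph{Step 1: the competitors are almost graphs.} For almost every $y\in\R^k$, the slice of $S_j$ over $y$ is a sum of atoms $\sum_lc_l\delta_{(y,z_l)}$. We order them by decreasing $|c_l|$. Their total weight is $\sum c_l=\mathbf 1_Q(y)$, so $\sum|c_l|^\alpha\ge\mathbf 1_Q(y)$. By the area formula,
\[
\int_{\R^k}\Big(\sum_l|c_l|^\alpha-\mathbf 1_Q\Big)dy+\int_{E_j}|\theta_j|^\alpha\dist(L_{\tau_j},\{L_1,L_2,L_3\})\,d\haus^k=\MH(S_j)-1\to0 .
\]
If $\sum c_l=1$ and $\sum|c_l|^\alpha\le1+\eta$, then $1\le|c_1|^{1-\alpha}(1+\eta)$. As $\eta\to0$, this forces $\sum_{l>1}|c_l|^\alpha\to0$, hence $\sum_{l>1}|c_l|\to0$ and $c_1\to1$.

By Chebyshev's inequality there are therefore sets $\Omega_j\subset Q$ with $\haus^k(Q\setminus\Omega_j)\to0$ on which, uniformly as $j\to\infty$:
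\begin{itemize}
\item $c_1\to1$ and $\sum_{l>1}|c_l|\to0$;
\item the tangent plane at $(y,z_1)$ is the graph of a matrix $B_j(y)$ whose distance from $\{A_1,A_2,A_3\}$ tends to zero.
\end{itemize}
Let $\Gamma_j$ be the set of the points $(y,z_1)$ with $y\in\Omega_j$. It carries energy at least $1-o(1)$. So $V_j:=S_j\res(\R^n\setminus\Gamma_j)$ satisfies $\MH(V_j)\to0$.

\emph{Step 2: the slopes are almost gradients.} Fix $b\in\{1,\dots,m\}$ and let $\pi(y,z):=(y,z^b)\in\R^{k+1}$. The cycle $\pi_\#\big(S_j+\cur{(\R^k\times\{0\})\setminus Q}\big)$ has codimension one. Up to sign, it is therefore the boundary of a function $G\in BV_{\mathrm{loc}}(\R^{k+1})$ that equals $\mathbf 1_{\{t<0\}}$ outside a compact set. The derivative of $G$ is concentrated on the jump set. For almost every $y\in Q$ we have $G(y,t)=\sum_lc_l\mathbf 1_{\{t<z_l^b\}}$.

Let $\overline G:=\max\{0,\min\{1,G\}\}$ and
\[
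v_j^b(y):=\int_\R\big(\overline G(y,t)-\mathbf 1_{\{t<0\}}\big)\,dt .
\]
Then $v_j^b\in BV(\R^k)$ has compact support, and $Dv^b_j$ is the projection of $D_y\overline G$ to $\R^k$. This measure has three parts.
\begin{itemize}
\item On $\pi(\Gamma_j)$ the jump of $\overline G$ is $1-o(1)$. This part contributes $(1-o(1))$ times the $b$-th row of $B_j\mathbf 1_{\Omega_j}\,dy$.
\item On $\{t=0\}$ the measure $D_y\overline G$ vanishes.
\item Elsewhere the jumps of $G$ come from $\pi_\#V_j$. The jumps of $\overline G$ are at most $1$ and at most those of $G$, and $\min\{1,|c|\}\le|c|^\alpha$. So this part has total variation at most $\MH(V_j)/\min\sigma\to0$.
\end{itemize}
After mollifying at a sufficiently small scale, we obtain $v_j\in C_c^\infty(\R^k;\R^m)$ with
\[
\|\nabla v_j-B_j\mathbf 1_{\Omega_j}\|_{L^1(\R^k)}\to0.
\]
By \v Sver\'ak's theorem, a subsequence of $\nabla v_j$ converges in $L^1(\R^k)$ to $A_i\mathbf 1_Q$ for some $i$. This contradicts $\int\nabla v_j=0$, because $A_i\ne0$.
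\end{proof}

The second example is suggested by the Lagrangian M\"obius bands of \cite{qiu}.

\begin{proposition}
For $2\le k\le n-2$ there is a convex $k$-anisotropy $\sigma$ such that $\MH$ is not flat lower semicontinuous on $\Rect$.
\end{proposition}

\begin{proof}
On $\mathbb C^2=\R^4$ let $\omega_0:=dx_1\wedge dx_2+dx_3\wedge dx_4$. This form vanishes on the cylinder $\Lambda$ parametrized by
\[
(s,t)\mapsto\big(e^{it}\cos s,\ 2^{-1/2}e^{2it}\sin s\big),\qquad 0\le s\le\pi/2,\quad 0\le t\le2\pi .
\]
Let $D$ be the unit disc of $\mathbb C\times\{0\}$, and let $D'$ be the disc of radius $2^{-1/2}$ in $\{0\}\times\mathbb C$. For a suitable orientation of $\Lambda$, the current $S:=\cur\Lambda+2\cur{D'}$ has the same boundary as $\cur D$. So $S-\cur D=\partial Y$ for a cone $Y$ of finite size and mass.

For $\eta>0$ consider the convex anisotropy given by
\[
\|v\|_\sigma:=|\langle\omega_0\wedge dx_5\wedge\dots\wedge dx_{k+2},\,v\rangle|+\eta|v| .
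\]
Let $I:=[0,\rho]^{k-2}$. With the appropriate sign, $S\times\cur I\pm Y\times\partial\cur I$ is a competitor for $\cur{D\times I}$; for $k=2$ we simply take $S$. Its energy is $\big(2^{\alpha-1}\pi+O(\eta)\big)\rho^{k-2}+O(\rho^{k-3})$, where the last term is absent for $k=2$. The energy of $\cur{D\times I}$ is $(1+\eta)\pi\rho^{k-2}$, which is larger when $\eta$ is small and $\rho$ is large. By Lemma \ref{lem:shape}, $\sigma$ is not $H$-semielliptic, and Theorem \ref{th:main} applies.
\end{proof}

\begin{rem}
The relaxation theorem of \cite{bm} also allows branching functions that are not monotone. We use monotonicity in Proposition \ref{prop:match}, and we do not know whether Theorem \ref{th:main} holds without it. The proof of Lemma \ref{lem:online} gives no explicit value for the number $\delta$ in Theorem \ref{th:corr}.
\end{rem}

\end{document}
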